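# Short Proofs of the Minimax Regret Rates for Exo-MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Sinclair, Shah and Wainwright determined the minimax regret of Exo-MDPs with effective dimension $r$ over $K$ episodes of length $H$. It is $\tilde\Theta(Hr\sqrt K)$ when the exogenous states are hidden and $\tilde\Theta(H\sqrt{rK})$ when they are observed. We give a short, self-contained proof of all four bounds. Both lower bounds come from one family of instances and one divergence calculation. Both upper bounds come from one value comparison lemma in Hellinger distance. The proof needs no variance estimation, self-normalized concentration or regret theorem for linear mixture MDPs. It also removes the logarithmic gap in the observed case, where the minimax expected regret is $\Theta(H\min\{K,\sqrt{rK}\})$ for every $r\ge2$.

## 1. Introduction

In many sequential decision problems, the rules of the system are known and only the distribution of an outside input must be learned. An exogenous Markov decision process (Exo-MDP) models this situation. The next state and the reward are known functions of the current state, the action and a random input.

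**An example.** A retailer knows how orders and demand determine tomorrow's stock, but does not know the demand distribution. If unmet demand is recorded, the input is observed. If customers leave unnoticed when shelves are empty, it is hidden.

Wan et al. (2024) showed that in both cases the minimax regret is governed by one rank parameter, the effective dimension. Their proof has four separate parts. Each lower bound builds a bandit problem, lifts it to an MDP and computes its rank. The upper bound for observed inputs is a Bernstein-type analysis of the plug-in method. The upper bound for hidden inputs invokes the analysis of HF-UCRL-VTR+ by Zhou and Gu (2022). That analysis uses a self-normalized Bernstein inequality and a hierarchy of weighted regressions for high moments of the value function.

This leads to two questions:

1. *Can a single argument cover both observation regimes?*
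2. *Can the rate for hidden inputs be proved from first principles?*

### 1.1 Contributions

We answer both questions affirmatively. Table 1 lists the bounds.

| Setting | Result | Regret bound | In Wan et al. |
|---|---|---|---|
| Unobserved | Theorem 1 | $\Omega(H\min\{K,r\sqrt K\})$ | Theorem 2 |
| Unobserved | Theorem 2 | $O\big(H\sqrt K\,(r\log(1+HK)+\log(1/\delta))\big)$ | Theorem 3 |
| Observed | Theorem 3 | $\Omega(H\min\{K,\sqrt{rK}\})$ | Theorem 4 |
| Observed | Theorem 4 | $O\big(H\sqrt{K(r+\log(K/\delta))}\big)$ | Theorem 5 |

*Table 1. The lower bounds are in expectation. The upper bounds hold with probability at least $1-\delta$.*

**One hard family.** Our instances have exactly $r$ exogenous states, and their value is linear in the mean actions. The observation regime enters only through the number of outcomes the learner can distinguish at a step. This number accounts for the $\sqrt r$ gap.

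**One comparison lemma.** We bound the value error of a model by the Hellinger errors along a true trajectory. An explicit test function then turns each Hellinger error into a linear functional in $r$ dimensions. A net of constant mesh finishes the observed case, and a determinant potential finishes the hidden case.

**Scope.** In the observed regime we analyze the same plug-in algorithm as Wan et al. In the unobserved regime we attain their rate with optimistic maximum likelihood, and we make no claim about HF-UCRL-VTR+ itself. Beyond elementary probability and linear algebra, we use only the chain rule for relative entropy, the inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and the volume bound for nets.

**Paper organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 develops the tools shared by the upper bounds. Sections 5 and 6 present the two regimes, with proofs in Appendices A and B. Appendix C treats time-inhomogeneous inputs.

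**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. For a signed measure $Q$ and a function $v$ on a finite set, $Qv=\sum_oQ(o)v(o)$. For a positive definite matrix $\Lambda$, $\|w\|_\Lambda^2=w^\top\Lambda w$. Logarithms are natural.

## 2. Related Work

**MDPs with exogenous states.** The model, the effective dimension and the rates are those of Wan et al. (2024). We follow the numbering of their revised arXiv version. Liang et al. (2026) and Maran et al. (2026) study Markovian exogenous processes. Pla et al. (2026) prove minimax PAC bounds for discounted problems with observed contexts.

**Linear mixture MDPs and likelihood methods.** Our algorithm combines optimistic maximum likelihood (Liu et al. 2023) with optimistic Bellman backups (Jaksch et al. 2010). The closest analysis is that of Z. Wang et al. (2024), who showed that likelihood confidence sets give horizon-free regret without variance estimation. Their theorem assumes known rewards and is stated in terms of a bracketing number and a Hellinger eluder dimension. Applying it here would require bounding both. Our Lemmas 3 and 4 replace these quantities with direct calculations. Lemma 4 works only inside the current confidence set, in the spirit of the localization of Bakhtiari et al. (2025). Its potential is the usual one for linear bandits (Abbasi-Yadkori et al. 2011).

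**Hellinger techniques.** Lemma 1(a) is a standard type of mean-variance inequality (see K. Wang et al. 2024). The test function in Lemma 1(b) comes from rho-estimation (Baraud and Birgé 2018). Lemma 2 is a value-function version of the principle that the Hellinger process controls total variation (Kabanov et al. 1986). Foster et al. (2024) prove a related subadditivity bound, which Levy et al. (2026) apply to stopped MDP trajectories. Lemma 3 combines the classical square-root likelihood martingale with the shrinking argument of Blum and Kalai (1999).

**Lower bounds.** We use Assouad's method, summing information over coordinates before bounding it, as in estimation under communication constraints (Acharya et al. 2020). Inputs that are informative with probability of order $1/H$ already appear in the observed-case instance of Wan et al. Waiting states followed by absorbing states appear in Domingues et al. (2021).

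## 3. Formal Setup

### 3.1 Exo-MDPs

An Exo-MDP has finite sets $\mathcal S$, $\mathcal A$ and $\mathcal X$ of endogenous states, actions and exogenous states. We write $y=(s,a)$ for a state-action pair. An episode starts at a fixed state $s_1$. At stage $h\in[H]$, with $Y_h=(S_h,A_h)$,
$$
S_{h+1}=f(Y_h,X_h),\qquad R_h=g(Y_h,X_h)\in[0,1].
$$
The maps $f$ and $g$ are known. Each $X_h$ is drawn independently of the past from an unknown $p\in\Delta(\mathcal X)$.

### 3.2 Observations and Performance Objective

Before episode $k$, the learner selects a Markov policy $\pi^k$, possibly randomized. It always sees the endogenous states, actions and rewards. In the *observed* regime it also sees $X_h$ after acting at stage $h$.

Let $V^\pi$ be the expected total reward of $\pi$ from $s_1$, and let $V^*=\max_\pi V^\pi$. Then
$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-V^{\pi^k}\big).
$$

## 4. The Effective Dimension and Hellinger Distance

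This section expresses the model in $r$ coordinates and proves the two lemmas common to both upper bounds.

### 4.1 The Effective Dimension

Let $\mathcal L\subseteq\mathbb R^{\mathcal X}$ be the span of all functions $g(y,\cdot)$ and $\mathbf 1\{f(y,\cdot)=s'\}$. The *effective dimension* is $r=\dim\mathcal L$, the rank of the joint information matrix of Wan et al. Summing the indicators over $s'$ shows that $\mathcal L$ contains the constants.

**Coordinates.** Write a basis of $\mathcal L$ as the rows of a matrix. Choose $r$ columns, indexed by $x_1,\dots,x_r$, with the largest absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg 2008): by Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Averaging the coefficients under $q$ gives a linear map $\theta:\Delta(\mathcal X)\to[-1,1]^r$ such that
$$
qu=\langle\theta(q),\phi(u)\rangle\quad\text{for all }u\in\mathcal L,\qquad\text{where }\phi(u)=(u(x_1),\dots,u(x_r)).\tag{1}
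$$

**Signals.** The vector $\theta(q)$ determines the transition law and the mean reward, but need not determine the joint law of the next state and reward. We therefore reduce each step to a *signal* in the disjoint union $\mathcal O=\mathcal S\sqcup\{0,1\}$. On a fair coin toss, the signal is either the next state or a Bernoulli variable whose mean is the realized reward. The learner can generate it in either regime.

Let $P_q^y$ be the law of the signal at $y$ when $X\sim q$. For $v:\mathcal O\to\mathbb R$, the conditional mean of $v$ given $X=x$ is
$$
v^y(x)=\tfrac12v(f(y,x))+\tfrac12\big[g(y,x)v(1)+(1-g(y,x))v(0)\big].
$$
This formula and Jensen's inequality give
$$
v^y\in\mathcal L,\qquad qv^y=P_q^yv,\qquad\|v^y\|_\infty\le\|v\|_\infty,\qquad q\,(v^y)^2\le P_q^yv^2.\tag{2}
$$
In particular, $P_q^y$ is linear in $q$ and depends only on $\theta(q)$. We measure the error of $q$ at $y$ by the Hellinger distance
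$$
\rho(y,q)=\Big\|\sqrt{P_q^y}-\sqrt{P_p^y}\Big\|_2 .
$$

### 4.2 From Hellinger Distance to Values

**Lemma 1.** *Let $P,Q$ be distributions on a finite set, and let $\rho=\|\sqrt Q-\sqrt P\|_2$.*

*(a) If $|v|\le1$, then $|(Q-P)v|\le2\rho\sqrt{Pv^2}+\rho^2$.*

*(b) The function $v=(\sqrt Q-\sqrt P)/(\sqrt Q+\sqrt P)$, with $0/0=0$, satisfies $|v|\le1$, $Pv^2\le\rho^2$ and $(Q-P)v=\rho^2$.*

*Proof.* For (a), write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and apply Cauchy–Schwarz. Part (b) follows by substitution. ∎

The next lemma allows the comparison model to change with the stage and the state.

**Lemma 2.** *Fix a deterministic policy $\pi$ and distributions $q_{h,s}\in\Delta(\mathcal X)$. Set $U_{H+1}=0$ and*
$$
U_h(s)=q_{h,s}\big[g(y,\cdot)+U_{h+1}(f(y,\cdot))\big],\qquad y=(s,\pi_h(s)).
$$
*Run $\pi$ under the true law $p$. Put $\rho_h=\rho(Y_h,q_{h,S_h})$ and $z=\mathbb E\min\{1,\sum_h\rho_h^2\}$. Then*
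$$
|U_1(s_1)-V^\pi|\le20H\sqrt z .
$$

*Proof.* Both values lie in $[0,H]$, so we may assume $z\le1/16$. Define
$$
G_h=\frac{R_1+\dots+R_{h-1}+U_h(S_h)}H\in[0,1],\qquad\xi_h=G_{h+1}-G_h .
$$
We must show that $|\mathbb EG_{H+1}-G_1|\le20\sqrt z$. Let $\mathbb E_h$ denote expectation given $X_1,\dots,X_{h-1}$.

At stage $h$, let $P$ and $Q$ be the signal laws at $Y_h$ under $p$ and $q_{h,S_h}$. Take $v(s')=(U_{h+1}(s')-U_h(S_h))/H$ on states and $v(b)=b/H$ on bits. Then $|v|\le1$ and $\mathbb E_h\xi_h=2Pv$. The recursion for $U$ says that $Qv=0$. Moreover,
$$
Pv^2=\tfrac12\mathbb E_h(\xi_h-R_h/H)^2+\tfrac12\mathbb E_hR_h/H^2\le\mathbb E_h\xi_h^2+2/H .
$$
For $0<\lambda\le1/4$, Lemma 1(a) and the AM–GM inequality give
$$
|\mathbb E_h\xi_h|\le4\rho_h\sqrt{Pv^2}+2\rho_h^2\le\lambda\big(\mathbb E_h\xi_h^2+2/H\big)+6\rho_h^2/\lambda .\tag{3}
$$

Let $\tau$ be the first $h$ with $\rho_1^2+\dots+\rho_h^2>1$, or $H+1$ if there is none. The event $\{h<\tau\}$ is determined by $X_1,\dots,X_{h-1}$. By the definition of $z$,
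$$
\mathbb E\sum_{h<\tau}\rho_h^2\le z,\qquad\Pr(\tau\le H)\le z .
$$
Put $\Gamma=\mathbb E\sum_{h<\tau}|\mathbb E_h\xi_h|$. Summing the identity $\xi_h^2=G_{h+1}^2-G_h^2-2G_h\xi_h$ gives $\mathbb E\sum_{h<\tau}\xi_h^2\le1+2\Gamma$. Hence (3) yields
$$
\Gamma\le\lambda(3+2\Gamma)+6z/\lambda,\qquad\text{so}\qquad\Gamma\le6\lambda+12z/\lambda .
$$
Letting $\lambda\to\sqrt z$ gives $\Gamma\le18\sqrt z$. Finally, $|\mathbb EG_{H+1}-G_1|\le\Gamma+\Pr(\tau\le H)\le20\sqrt z$. ∎

## 5. Learning with Unobserved Exogenous States

We first present the hard family, which will serve in both regimes, and then a matching algorithm.

### 5.1 Lower Bound on Regret

**Theorem 1.** *Let $r\ge2$ and $H,K\ge1$. For every algorithm in the unobserved regime, some Exo-MDP of effective dimension $r$ has*
$$
\mathbb E[\mathrm{Regret}(K)]\ge2^{-10}H\min\{K,r\sqrt K\}.
$$

In the range $K\ge2r^2/5$ considered by Wan et al., this is at least $2^{-11}Hr\sqrt K$.

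**The hard family.** Put $m=r-1$ and $\eta=1/(4Hm)$. Let $\mathcal X=\{0,1,\dots,m\}$. For $\sigma\in\{\pm1\}^m$ and $0<\epsilon\le1/2$, define
$$
p_\sigma(j)=\eta(1+\epsilon\sigma_j)\quad(j\in[m]),\qquad p_\sigma(0)=1-\sum_{j\in[m]}p_\sigma(j)\ge1-\frac1{2H}.
$$
An action is a vector $a\in\{\pm1\}^m$, and we set $a_0=0$. There are waiting states $s_1,\dots,s_H$ and two absorbing states $s_\pm$. The absorbing states pay $\frac12\pm\frac14$ per step. In the waiting states,
$$
f(s_h,a,x)=\begin{cases}s_{\min\{h+1,H\}}&\text{if }x=0,\\ s_\pm&\text{if }a_x=\pm1,\end{cases}
\qquad
g(s_h,a,x)=\frac12+\frac14\Big(a_x-(H-h+1)\,\eta\sum_{j\in[m]}a_j\Big).
$$
Thus $a_j$ is a bet on symbol $j$, and the first nonzero symbol settles the rest of the episode. The last term of $g$ charges the price that would make the bets fair if $\epsilon=0$.

All rewards lie in $[0,1]$. The clock is part of the state, so the model is time-homogeneous. The transition indicators include the indicator of every single point of $\mathcal X$, so the effective dimension is exactly $r$.

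**Proposition 1.** *For each action $a$, fix a partition of $\mathcal X$ into $\{0\}$ and at most $N$ other cells, with $x\mapsto a_x$ constant on each cell. Suppose that after each action the learner is told only the cell containing $X_h$. Let $\epsilon=\min\{1/2,\ m/\sqrt{8NK}\}$. Then every algorithm has $\mathbb E[\mathrm{Regret}(K)]\ge\epsilon HK/128$ for some $\sigma$.*

The proof is in Appendix A.1.

*Proof of Theorem 1.* The next state and the reward depend on $x$ only through $a_x$. So Proposition 1 applies with $N=2$. Since $m\ge r/2$, we have $\epsilon\ge\frac18\min\{1,r/\sqrt K\}$. ∎

### 5.2 Sample Efficient Algorithm

Let $Y_{kh}$ and $O_{kh}$ be the state-action pair and the signal at stage $h$ of episode $k$. For $\delta\in(0,1)$, set
$$
T=HK,\qquad\beta=2r\log(1+T)+2\log(2K/\delta)+3,\qquad\ell_k(q)=\prod_{i<k}\prod_{h=1}^HP_q^{Y_{ih}}(O_{ih}).
$$

**Algorithm 1.** Start with $\mathcal C_0=\Delta(\mathcal X)$. In episode $k=1,\dots,K$:

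1. Keep the models of high likelihood:
$$
\mathcal C_k=\Big\{q\in\mathcal C_{k-1}:\ \ell_k(q)\ge e^{-\beta}\max_{q'\in\mathcal C_{k-1}}\ell_k(q')\Big\}.
$$
2. Set $U^k_{H+1}=0$. For $h=H,\dots,1$, compute
$$
U_h^k(s)=\max_{a\in\mathcal A}\ \max_{q\in\mathcal C_k}\ q\big[g(s,a,\cdot)+U^k_{h+1}(f(s,a,\cdot))\big].
$$
3. Run a deterministic policy $\pi^k$ that attains these maxima, and record the signals.

The sets $\mathcal C_k$ are nested, nonempty and compact. They are also convex, because $\ell_k$ is log-concave. Each maximization over $q$ is therefore a convex program, which we take to be solved exactly.

**Theorem 2.** *On every Exo-MDP of effective dimension $r$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathrm{Regret}(K)\le260\,\beta H\sqrt K=\tilde O(Hr\sqrt K).
$$

The proof is in Appendix A.2.

## 6. Learning with Observed Exogenous States

The same hard family and the same comparison lemma now give the smaller rate.

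### 6.1 Lower Bound on Regret

**Theorem 3.** *Let $r\ge2$ and $H,K\ge1$. For every algorithm in the observed regime, some Exo-MDP of effective dimension $r$ has*
$$
\mathbb E[\mathrm{Regret}(K)]\ge2^{-9}H\min\{K,\sqrt{rK}\}.
$$

*Proof.* Apply Proposition 1 to the partition into singletons. Then $N=m$ and $\epsilon\ge\frac14\min\{1,\sqrt{r/K}\}$. ∎

**Remark.** Wan et al. state this bound for $K\ge r$, $H>3$ and $r\ge1$. The value $r=1$ must be excluded. In that case $\mathcal L$ contains only constants, so $f$ and $g$ ignore $x$ and zero regret is attainable. Theorem 3 covers every other case of their statement.

### 6.2 Sample Efficient Algorithm

The plug-in algorithm acts arbitrarily in the first episode. In episode $k\ge2$, it forms the empirical distribution $\hat p_k$ of the $H(k-1)$ inputs seen so far. It then runs a deterministic policy that is optimal under $\hat p_k$.

**Theorem 4.** *On every Exo-MDP of effective dimension $r$ and for every $\delta\in(0,1)$, with probability at least $1-\delta$ the plug-in algorithm satisfies*
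$$
\mathrm{Regret}(K)\le321H\sqrt{K\big(2r+\log(K/\delta)\big)}.
$$
*Moreover, $\mathbb E[\mathrm{Regret}(K)]\le321H\sqrt{K(2r+1)}$.*

The proof is in Appendix B. Since regret never exceeds $HK$, Theorems 3 and 4 determine the minimax expected regret up to a universal constant.

## 7. Conclusion and Future Work

The minimax rates for Exo-MDPs follow from one hard family and one comparison of values in Hellinger distance. For hidden inputs, our bounds on expected regret still differ by a factor of order $\log(1+HK)$. Proposition 1 also gives lower bounds for feedback between the two regimes. It would be useful to identify the feedback structures for which these are tight.

## Appendix A. Proofs for Unobserved Exogenous States

### A.1 Lower Bound: Proof of Proposition 1

**Step 1: values.** Let $\bar a_h\in[-1,1]^m$ be the mean action of a policy $\pi$ in state $s_h$ at stage $h$. Under every policy, the process is still waiting at stage $h$ with probability $W_h=p_\sigma(0)^{h-1}\ge1/2$. If it leaves at that stage on symbol $x$, it collects the excess reward $a_x/4$ exactly $H-h+1$ times. Subtracting the price and using $p_\sigma(j)-\eta=\epsilon\eta\sigma_j$, we obtain
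$$
V^\pi=\frac H2+\frac{\epsilon\eta}4\sum_{h=1}^HW_h(H-h+1)\langle\bar a_h,\sigma\rangle .
$$
So always playing $\sigma$ is optimal, and
$$
V^*-V^\pi\ge\frac{\epsilon\eta}8\sum_{h=1}^H(H-h+1)\big(m-\langle\bar a_h,\sigma\rangle\big).\tag{4}
$$

**Step 2: information.** Let $\mathbb P_\sigma$ be the law of the full record of policies, actions and reported cells. Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped.

Fix a step and its action, and let $I_j$ be the cell containing $j$. The flip changes only the probabilities of $I_j$ and $\{0\}$, each by $2\epsilon\eta$. Both cells have probability at least $\eta|I_j|/2$. Since $\mathrm{KL}\le\chi^2$, the divergence at this step is at most $16\epsilon^2\eta/|I_j|$.

Each cell contributes $1$ to $\sum_{j\in[m]}1/|I_j|$, so this sum is at most $N$. The chain rule over the $HK$ steps gives
$$
\sum_{j=1}^m\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^j})\le16HKN\epsilon^2\eta=\frac{4NK\epsilon^2}m\le\frac m2 .
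$$
By Pinsker's inequality and Cauchy–Schwarz, $\sum_j\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\le m/2$.

**Step 3: averaging.** Let $\bar a^k_h$ be the mean action of $\pi^k$, and let $\operatorname{avg}$ denote the uniform average over $\sigma$. Pairing $\sigma$ with $\sigma^j$ gives
$$
\operatorname{avg}\mathbb E_\sigma\langle\bar a_h^k,\sigma\rangle
=\frac12\sum_j\operatorname{avg}\,\sigma_j\big(\mathbb E_\sigma\bar a^k_{h,j}-\mathbb E_{\sigma^j}\bar a^k_{h,j}\big)
\le\operatorname{avg}\sum_j\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\le\frac m2 .
$$
By (4), the expected regret averaged over $\sigma$ is at least
$$
K\cdot\frac{\epsilon\eta}8\cdot\frac{H^2}2\cdot\frac m2=\frac{\epsilon HK}{128}.\qquad∎
$$

### A.2 Upper Bound: Proof of Theorem 2

We first show that every surviving model fits the past data. Put $D_k(q)=\sum_{i<k}\sum_h\rho(Y_{ih},q)^2$.

**Lemma 3.** *With probability at least $1-\delta/2$, for every $k\le K$ we have $p\in\mathcal C_k$, and $D_k(q)\le4\beta$ for all $q\in\mathcal C_k$.*

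*Proof.* If $O\sim P_p^y$, then $\sqrt{P_q^y(O)/P_p^y(O)}$ has mean $1-\rho(y,q)^2/2\le e^{-\rho(y,q)^2/2}$. By successive conditioning,
$$
M_k(q)=\sqrt{\ell_k(q)/\ell_k(p)}\;e^{D_k(q)/2}
$$
has mean at most $1$. It depends on $q$ only through $\theta(q)$.

Let $\mu$ be the uniform distribution on the convex set $\Theta=\theta(\Delta(\mathcal X))$, with volume taken in its affine hull. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$
\int M_k\,d\mu\le2K/\delta\qquad\text{for all }k\le K.\tag{5}
$$

Assume (5), fix any $q$, and put $\alpha=1/(1+T)$. Consider the models $q'\in(1-\alpha)q+\alpha\Delta(\mathcal X)$. Their images form a copy of $\Theta$ scaled by $\alpha$, which has $\mu$-measure at least $\alpha^r$. Each such $q'$ satisfies
$$
\ell_k(q')\ge(1-\alpha)^T\ell_k(q)\ge\ell_k(q)/e .
$$
Squared Hellinger distance is at most $\ell_1$ distance, so the triangle inequality also gives
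$$
\rho(y,q)^2\le2\rho(y,q')^2+2\|P_q^y-P_{q'}^y\|_1\le2\rho(y,q')^2+4\alpha .
$$
Hence $D_k(q')\ge D_k(q)/2-2$. Restricting the integral in (5) to the scaled copy and taking logarithms, we find
$$
\log\frac{\ell_k(q)}{\ell_k(p)}+\frac12D_k(q)\le\beta\qquad\text{for all }q\text{ and all }k\le K.\tag{6}
$$
In particular $\ell_k(p)\ge e^{-\beta}\max_q\ell_k(q)$, so $p$ is never discarded. Every $q\in\mathcal C_k$ then has $\ell_k(q)\ge e^{-\beta}\ell_k(p)$, and (6) gives $D_k(q)\le4\beta$. ∎

Next we bound the errors of the surviving models on the current episode. Define
$$
\rho_{kh}=\max_{q\in\mathcal C_k}\rho(Y_{kh},q),\qquad Z_k=\min\Big\{1,\sum_{h=1}^H\rho_{kh}^2\Big\}.
$$
The key step is to linearize the Hellinger distance at the worst surviving model. The resulting functional is exact at that model, and is at most three times the Hellinger distance at every other surviving model.

**Lemma 4.** *On the event of Lemma 3, $\sum_{k=1}^KZ_k\le81\beta^2$.*

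*Proof.* Write $e(q)=\theta(q)-\theta(p)$, and let $q_{kh}$ attain $\rho_{kh}$. With $y=Y_{kh}$, let $v$ be the function of Lemma 1(b) for $P=P_p^y$ and $Q=P_{q_{kh}}^y$. Set
$$
w_{kh}=\phi(v^y)/\rho_{kh}\quad\text{if }\rho_{kh}^2\ge1/T,\qquad w_{kh}=0\quad\text{otherwise}.
$$
Then $\|w_{kh}\|_2^2\le rT$. By (1) and (2), $\langle\phi(v^y),e(q)\rangle=(P_q^y-P_p^y)v$. Parts (b) and (a) of Lemma 1 therefore give, respectively,
$$
\rho_{kh}^2\le\frac1T+\langle w_{kh},e(q_{kh})\rangle^2,\tag{7}
$$
$$
|\langle w_{kh},e(q)\rangle|\le3\rho(Y_{kh},q)\qquad\text{for all }q\in\mathcal C_k.\tag{8}
$$
In (8) we used $Pv^2\le\rho_{kh}^2$ and $\rho(Y_{kh},q)\le\rho_{kh}$.

Let $\Lambda_k=I+\sum_{i<k}\sum_hw_{ih}w_{ih}^\top$. The confidence sets are nested, so each $q\in\mathcal C_k$ satisfies (8) for all earlier episodes. Thus
$$
\|e(q)\|_{\Lambda_k}^2\le4r+9D_k(q)\le40\beta .
$$
Put $t_k=\sum_h\|w_{kh}\|_{\Lambda_k^{-1}}^2$. By (7) and Cauchy–Schwarz, $\sum_h\rho_{kh}^2\le1/K+40\beta t_k$. Consequently,
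$$
Z_k-\frac1K\le40\beta\min\{1,t_k\}\le80\beta\log(1+t_k)\le80\beta\log\frac{\det\Lambda_{k+1}}{\det\Lambda_k}.
$$
The last step is $1+\operatorname{tr}A\le\det(I+A)$ for the positive semidefinite matrix $A=\Lambda_k^{-1/2}(\Lambda_{k+1}-\Lambda_k)\Lambda_k^{-1/2}$.

Since $\operatorname{tr}\Lambda_{K+1}\le r(1+T^2)$, the AM–GM inequality gives $\log\det\Lambda_{K+1}\le r\log(1+T^2)\le\beta$. Summing over $k$ yields $\sum_kZ_k\le1+80\beta^2\le81\beta^2$. ∎

*Proof of Theorem 2.* Let $z_k$ be the conditional mean of $Z_k$ given the history before episode $k$. When $p\in\mathcal C_k$, backward induction gives $U_1^k(s_1)\ge V^*$. Apply Lemma 2 conditionally on that history, with the maximizing models from step 2 of the algorithm. These models lie in $\mathcal C_k$, so
$$
V^*-V^{\pi^k}\le20H\sqrt{z_k}.
$$

On $[0,1]$ we have $e^{-x}\le1-x/2$. The conditional mean of $e^{-Z_k}$ is therefore at most $e^{-z_k/2}$, and so $\mathbb E\exp\sum_k(z_k/2-Z_k)\le1$. Combining Markov's inequality with Lemmas 3 and 4, with probability at least $1-\delta$ we have $p\in\mathcal C_k$ for all $k$ and
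$$
\sum_kz_k\le2\sum_kZ_k+2\log(2/\delta)\le(13\beta)^2 .
$$
By Cauchy–Schwarz, $\mathrm{Regret}(K)\le20H\sqrt{K\sum_kz_k}\le260\beta H\sqrt K$. ∎

## Appendix B. Proofs for Observed Exogenous States

**Lemma 5.** *Let $\hat p$ be the empirical distribution of $n$ independent draws from $p$, and let $t>0$. With probability at least $1-e^{-t}$,*
$$
\max_y\rho(y,\hat p)\le4\gamma,\qquad\text{where }\gamma^2=(2r+t)/n .
$$

*Proof.* The set $\mathcal B=\{u\in\mathcal L:\|u\|_\infty\le1,\ pu^2\le\gamma^2\}$ is the unit ball of a norm on $\mathcal L$. By the volume bound, it contains a $\frac12$-net in that norm with at most $5^r\le e^{2r}$ points.

For $u\in\mathcal B$, the inequality $e^u\le1+u+u^2$ gives $pe^u\le\exp(pu+\gamma^2)$. Markov's inequality applied to $e^{n(\hat p-p)u}$ then yields
$$
\Pr\big((\hat p-p)u>2\gamma^2\big)\le e^{-n\gamma^2}=e^{-2r-t}.
$$
The supremum of a linear functional on $\mathcal B$ is at most twice its maximum on the net. So with probability at least $1-e^{-t}$, we have $(\hat p-p)u\le4\gamma^2$ for all $u\in\mathcal B$.

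On this event, suppose $\rho=\rho(y,\hat p)>\gamma$. Let $v$ be the function of Lemma 1(b) for $P=P_p^y$ and $Q=P_{\hat p}^y$. By (2), $u=(\gamma/\rho)v^y$ belongs to $\mathcal B$, and $(\hat p-p)u=\gamma\rho$. Hence $\rho\le4\gamma$. ∎

*Proof of Theorem 4.* Fix $k\ge2$ and apply Lemma 5 with $n=H(k-1)$. On its event, use Lemma 2 with $q_{h,s}=\hat p_k$, so that $z\le16H\gamma^2$. The values of every deterministic policy under $p$ and $\hat p_k$ then differ by at most $80H\sqrt{(2r+t)/(k-1)}$. Apply this to $\pi^k$ and to a deterministic optimal policy. With probability at least $1-e^{-t}$,
$$
V^*-V^{\pi^k}\le160H\sqrt{\frac{2r+t}{k-1}}.\tag{9}
$$
The first episode costs at most $H$, and $\sum_{k=2}^K(k-1)^{-1/2}\le2\sqrt K$. Taking $t=\log(K/\delta)$ and a union bound proves the first claim.

Since (9) holds for every $t>0$, integrating the tail gives
$$
\mathbb E\big(V^*-V^{\pi^k}\big)^2\le(160H)^2\,\frac{2r+1}{k-1}.
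$$
Jensen's inequality and the same summation prove the second claim. ∎

## Appendix C. Learning in Time-Inhomogeneous Exo-MDPs

Wan et al. also obtain the rate $\tilde\Theta(H^{3/2}r\sqrt K)$ for hidden inputs with a separate law $p_h$ at each stage, when $r\ge H$ and $K$ is large. Our proofs give it without the condition $r\ge H$.

**Lower bound.** Let $r\ge2$, and use the family of Section 5.1 with a separate sign vector at each stage. Still $W_h\ge1/2$, so (4) holds with the stage-$h$ sign vector in its $h$-th term. Flipping one sign now affects $K$ steps instead of $HK$. Steps 2 and 3 of Appendix A.1 therefore apply to each stage with $N=2$ and $\epsilon=\min\{1/2,\ m\sqrt{H/(16K)}\}$. For some choice of signs,
$$
\mathbb E[\mathrm{Regret}(K)]\ge\epsilon HK/128\ge2^{-10}H\min\{K,r\sqrt{HK}\}.
$$

**Upper bound.** Keep one confidence set per stage, built from the signals of that stage, and use it in that stage's backup. Define $\beta$ with $T=K$ and with $\delta/H$ in place of $\delta$. Lemmas 3 and 4 apply to each stage separately, with one step per episode. Since $Z_k\le\sum_h\min\{1,\rho_{kh}^2\}$, they give $\sum_kZ_k\le81H\beta^2$ with probability at least $1-\delta/2$. The proof of Lemma 2 is unchanged when $p_h$ replaces $p$ at stage $h$. The proof of Theorem 2 then gives, with probability at least $1-\delta$,
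$$
\mathrm{Regret}(K)\le260\,\beta H^{3/2}\sqrt K .
$$
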